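\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Identifiability of Mixtures of Ranking Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang, Loh and Liang proved that two-component mixtures are generically identifiable for three ranking models: Bradley--Terry--Luce (BTL) on at least five items, and multinomial logit with slates of size three and Plackett--Luce on at least four items. Their proof uses Hilbert polynomials in families and machine computations of Gr\"obner bases. We give a short proof that can be checked by hand, with the same bounds on the number of items and the same count of complex solutions with multiplicity. The inverse function theorem reduces the problem to one Jacobian and one Hessian at a pair of score vectors of our choice. We choose the roots of unity and the constant vector, where both computations take a few lines.
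\end{abstract}

\section{Introduction}

A ranking model assigns scores to items and turns those scores into probabilities of votes. In the Bradley--Terry--Luce (BTL) model \cite{BT,Luce} a vote is the winner of a pair. In the multinomial logit (MNL) model with 3-slates it is the winner of a triple, and in the Plackett--Luce (PL) model \cite{Luce,Plackett} it is an ordering of all the items.

When a population contains two types of voters and the votes are anonymous, we observe only a weighted average of two such models. The identifiability problem asks whether this average determines the two score vectors and the weight. It can fail to do so at special parameters \cite{CKT}, so one asks for uniqueness at almost every parameter.

\subsection{Our results and contributions}

We give a new proof of the main theorem of Zhang, Zhang, Loh and Liang \cite{ZZLL}. The precise statement is Theorem~\ref{thm:main}.

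\begin{theorem*}[Informal]
For BTL on $n\ge5$ items, and for 3-slate MNL and PL on $n\ge4$ items, almost every two-component mixture determines its scores and its mixing probability, up to exchanging the components.
\end{theorem*}

The proof has three parts.
\begin{enumerate}
\item A criterion reduces global uniqueness to a local test at one pair of score vectors. We prove it in Section~\ref{sec:framework}.
\item For BTL on five items and MNL on four items, we exhibit a pair that passes the test. Up to scale, both vectors are fixed by the cyclic shift of the items, which is why the calculations are short.
\item Larger $n$ follows by restricting to subsets of the items. The PL case follows from the MNL case by taking marginals.
\end{enumerate}
From algebraic geometry we use only the basic properties of dimension and the fact that a variety is smooth outside a proper closed subset.

The supplementary material, which the main proof does not use, gives short proofs of the other results in the body of \cite{ZZLL}: the general theorem on polynomial systems, and the BTL result for a known mixing probability.

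\subsection{Literature review and comparisons}

\paragraph{Mixtures of ranking models.}
Zhao, Piech and Xia \cite{ZPX} proved identifiability of two-component PL mixtures on at least four items, for real parameters. Chierichetti, Kumar and Tomkins \cite{CKT} and Tang \cite{Tang} treated two-component MNL mixtures when slates of more than one size are observed. A recent survey is \cite{FHLX}.

For pairs alone or triples alone, the only earlier proof we know is that of \cite{ZZLL}. It spreads a solution count from one parameter to almost all parameters, using projective closures and the flattening stratification. Each of the three models then needs two computations in Magma: a Gr\"obner basis with symbolic parameters, and the dimension and degree of one fiber. Our proof needs none of these, because it never solves a nonlinear system at the test point.

\paragraph{Secant varieties and identifiability.}
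The idea behind our criterion is not new. It comes from Terracini's lemma and the theory of weak defectivity of Chiantini and Ciliberto \cite{CC02,CC06}, developed further by Chiantini and Ottaviani \cite{CO}. The closest statement is the Hessian test for tensors of Chiantini, Ottaviani and Vannieuwenhoven \cite[Section~2]{COV}. Step~1 of our proof of Theorem~\ref{thm:criterion} is the argument of varying the weights that appears there, and Step~2 proves a case of the classical trisecant lemma. We assume none of these results.

Our contribution is to apply this test to ranking models and to find points at which it can be done by hand. The general theorem of Massarenti and Mella \cite[Theorem~1.5]{MM} does not cover the smallest cases here. For two components of dimension $d$ it needs ambient dimension at least $3d+2$, and we have only $2d+2$.

\section{Background}\label{sec:background}

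\paragraph{Notation.}
We write $\ii=\sqrt{-1}$, and $DF$ for the Jacobian matrix of $F$. A map on a Zariski open subset of $\C^m$ is \emph{regular} if its coordinates are rational functions without poles there. Recall that finitely many nonempty Zariski open subsets of $\C^m$ always intersect.

\subsection{The three models}

Let $x=(x_1,\dots,x_n)$ be a vector of scores. Item $j$ is chosen from a slate $S\ni j$ with probability
\begin{equation}\label{eq:choice}
\frac{x_j}{\sum_{k\in S}x_k}.
\end{equation}
The BTL model records these numbers for all $j\in S$ with $|S|=2$, and the MNL model for all $j\in S$ with $|S|=3$. The PL model records, for each ordering $(j_1,\dots,j_n)$, the number
\begin{equation}\label{eq:pl}
\prod_{r=1}^{n-1}\frac{x_{j_r}}{x_{j_r}+\dots+x_{j_n}}.
\end{equation}

For each model, let $\phi(x)$ be the vector of recorded numbers. Its domain $U$ is the set of complex score vectors, up to scale, at which no denominator vanishes. Scaling one fixed denominator to $1$ identifies $U$ with a Zariski open subset of $\C^{n-1}$.

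For BTL and MNL the map $\phi$ is injective. Indeed, $\phi(x)$ shows which $x_j$ are nonzero, and for such a $j$ any slate containing $j$ and $k$ gives $x_k/x_j$. The probabilities on a slate sum to $1$, so we may discard one coordinate of $\phi$ for each slate.

\subsection{Generic identifiability}

The two-component mixture is the map
\[
F(x,y,p)=p\,\phi(x)+(1-p)\,\phi(y)
\qquad\text{on}\qquad \Theta=U\times U\times\C .
\]
Given true parameters $(a,b,t)$, we study the system
\begin{equation}\label{eq:system}
F(x,y,p)=F(a,b,t),\qquad (x,y,p)\in\Theta .
\end{equation}
A solution has multiplicity one exactly when $DF$ is injective there.

\begin{definition}
The mixture is \emph{identifiable at} $(a,b,t)$ if \eqref{eq:system} has exactly two solutions, $(a,b,t)$ and $(b,a,1-t)$, each of multiplicity one. It is \emph{generically identifiable} if this holds on a nonempty Zariski open subset of $\Theta$.
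\end{definition}

The normalizations $x_1=1$ and $\sum_jx_j=1$ used in \cite{ZZLL} describe open subsets of $U$ that contain all positive score vectors. So at positive parameters, identifiability in our sense gives the same solution count for the normalized systems. On positive scores these normalizations and ours differ by diffeomorphisms, so they define the same sets of measure zero.

\section{A framework for generic identifiability of mixtures}\label{sec:framework}

\subsection{Complex case}

Let $d\ge1$, let $U\subseteq\C^d$ be nonempty and Zariski open, and let $\phi:U\to\C^{2d+2}$ be regular and injective. Define $F$ and $\Theta$ as above. Let $V(x,y)$ be the column space of the $(2d+2)\times(2d+1)$ matrix
\[
J(x,y)=\bigl[\,D\phi(x),\ D\phi(y),\ \phi(x)-\phi(y)\,\bigr].
\]
The matrix $DF(x,y,p)$ is obtained by multiplying the first two blocks by $p$ and $1-p$. Hence
\begin{equation}\label{eq:image}
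\operatorname{im}DF(x,y,p)=V(x,y)\qquad\text{for every }p\ne0,1 .
\end{equation}
We make two assumptions on a single \emph{test pair} $(a^*,b^*)\in U\times U$.

\begin{assumption}\label{as:rank}
The columns of $J(a^*,b^*)$ are independent. Thus $V(a^*,b^*)$ is the kernel of a nonzero linear form $\ell$.
\end{assumption}

\begin{assumption}\label{as:hess}
The Hessian of $\ell\circ\phi$ at $a^*$ is nonsingular.
\end{assumption}

Since $a^*$ is a critical point of $\ell\circ\phi$, both assumptions may be checked in any holomorphic coordinates near $a^*$ and $b^*$, and in any affine coordinates on $\C^{2d+2}$.

\begin{theorem}\label{thm:criterion}
If some pair satisfies Assumptions~\ref{as:rank} and~\ref{as:hess}, then the mixture is generically identifiable.
\end{theorem}

We first show that, generically, a competing solution moves holomorphically with the true parameter.

\begin{lemma}\label{lem:move}
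Let $W\subseteq\Theta\subseteq\C^m$ be nonempty Zariski open sets, and let $F:\Theta\to\C^N$ be regular with $DF$ injective on $W$. There is a nonempty Zariski open set $\Omega\subseteq W$ with the following property. If $\theta\in\Omega$, $\theta'\in\Theta$ and $F(\theta')=F(\theta)$, then $\theta'\in W$, and some biholomorphism $\sigma$ between neighborhoods of $\theta$ and $\theta'$ in $W$ satisfies $\sigma(\theta)=\theta'$ and $F\circ\sigma=F$.
\end{lemma}

\begin{proof}
The Zariski closure $Y$ of $F(\Theta)$ is irreducible of dimension $m$. Let $Z$ be the union of its singular locus and the Zariski closure of $F(\Theta\setminus W)$. Then $\dim Z<m$, so $\Omega=F^{-1}(Y\setminus Z)$ is a nonempty Zariski open subset of $W$. It contains $\theta'$ whenever it contains $\theta$. The map $F:\Omega\to Y\setminus Z$ is an immersion between complex manifolds of equal dimension, so it is locally invertible. Let $\sigma$ be $F$ followed by the local inverse at $\theta'$.
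\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Put $\ell_{x,y}(z)=\det[J(x,y),z]$, and let $\Delta(x,y)$ be the Hessian determinant of $\xi\mapsto\ell_{x,y}(\phi(\xi))$ at $\xi=x$. The function $\Delta$ is regular, and it is nonzero exactly at the pairs that satisfy both assumptions. Therefore
\[
W=\{(x,y,p)\in\Theta:\ p(1-p)\,\Delta(x,y)\,\Delta(y,x)\ne0\}
\]
is nonempty and Zariski open, and $DF$ is injective on it.

Take $\Omega$, $\theta$, $\theta'$ and $\sigma$ as in Lemma~\ref{lem:move}. Since $\theta'\in W$, this solution has multiplicity one. We must show that it is $\theta$, up to exchanging the components. On a polydisc around $\theta$, write $\sigma(a,b,t)=(x,y,p)$. The identity $F\circ\sigma=F$, the chain rule and \eqref{eq:image} give
\begin{equation}\label{eq:same}
F(x,y,p)=F(a,b,t),\qquad V(x,y)=V(a,b).
\end{equation}

\emph{Step 1: $x$ and $y$ do not depend on $t$.}
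Fix $a$ and $b$, and put $f=\ell_{a,b}\circ\phi$. By \eqref{eq:same}, $\ell_{a,b}$ is a nonzero multiple of $\ell_{x,y}$ for every $t$. So $\nabla f(x)=0$ for every $t$, and the Hessian of $f$ at $x$ is nonsingular because $\Delta(x,y)\ne0$. Differentiating $\nabla f(x)=0$ in $t$ gives $\partial x/\partial t=0$. In the same way, $\Delta(y,x)\ne0$ gives $\partial y/\partial t=0$.

\emph{Step 2: $\{x,y\}=\{a,b\}$.}
Let $t$ vary in \eqref{eq:same}. By Step~1, the line through $\phi(x),\phi(y)$ shares infinitely many points with the line through $\phi(a),\phi(b)$, so the two lines coincide. Hence
\[
\phi\bigl(x(a,b)\bigr)=F\bigl(a,b,s(a,b)\bigr)
\]
for a scalar function $s$, which is holomorphic because $\phi(a)\ne\phi(b)$. As a function of $(a,b)$, the left side has Jacobian of rank at most $d$. Wherever $s\ne0,1$, the matrix $DF(a,b,s)$ is injective by \eqref{eq:image}, so the right side has Jacobian of rank $2d>d$. Thus $s\in\{0,1\}$ everywhere, and injectivity of $\phi$ gives $x\in\{a,b\}$. Likewise $y\in\{a,b\}$, and $x\ne y$ on $W$.

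Finally, since $\phi(a)\ne\phi(b)$, equation \eqref{eq:same} forces $p=t$ if $(x,y)=(a,b)$, and $p=1-t$ if $(x,y)=(b,a)$.
\end{proof}

\subsection{Real case}\label{sec:real}

The complement of a nonempty Zariski open subset of $\C^m$ lies in the zero set of a nonzero polynomial. The real zeros of that polynomial have measure zero in $\R^m$, by Fubini's theorem and induction on $m$. So a generically identifiable mixture is identifiable at almost every real parameter, even though the competing solutions range over $\C$.

\section{Generic identifiability of mixtures of ranking models}\label{sec:models}

The following statement combines Theorems~4.1, C.1 and~C.3 of \cite{ZZLL}.

\begin{theorem}\label{thm:main}
Consider BTL with $n\ge5$, MNL with 3-slates and $n\ge4$, or PL with $n\ge4$. The two-component mixture is generically identifiable. In particular, for almost every $(a,b,t)$ with positive scores and $0<t<1$, the system \eqref{eq:system} has exactly two complex solutions counted with multiplicity, namely $(a,b,t)$ and $(b,a,1-t)$.
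\end{theorem}

The last assertion follows from generic identifiability by Section~\ref{sec:real}. We apply Theorem~\ref{thm:criterion} to the two cases in Table~\ref{tab:pairs} and then deduce all the others.

\begin{table}[ht]
\centering
\caption{The two base cases and their test pairs}\label{tab:pairs}
\smallskip
\begin{tabular}{lccccc}
\toprule
Model & $n$ & $d=n-1$ & Coordinates of $\phi$ & $a^*_j$ & $b^*_j$\\
\midrule
BTL & 5 & 4 & $10=2d+2$ & $e^{2\pi\ii j/5}$ & 1\\
MNL with 3-slates & 4 & 3 & $8=2d+2$ & $\ii^{\,j}$ & 1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Mixtures of BTL models: Five items}\label{sec:btl}

Index the items by $\Z/5$. No two fifth roots of unity sum to zero, so $a^*\in U$. With $x_j=e^{2\ii u_j}$ we have
\begin{equation}\label{eq:tan}
\frac{x_k}{x_j+x_k}=\frac{1+\ii\tan(u_k-u_j)}{2}.
\end{equation}
After an affine change, the ten coordinates of $\phi$ are therefore $\phi_{r,j}=\tan(u_{j+r}-u_j)$, for $r\in\{1,2\}$ and $j\in\Z/5$.

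Use local coordinates $u_j=j\pi/5+v_j$ near $a^*$ and $u_j=w_j$ near $b^*$, where $\sum_jv_j=\sum_jw_j=0$. Put $\tau_r=\tan(r\pi/5)$ and $c_r=\sec^2(r\pi/5)$, and note that
\[
c_1<\sec^2(\pi/4)=2,\qquad c_2=1/\sin^2(\pi/10)>(10/\pi)^2>8 .
\]
Taylor's formula gives
\begin{align*}
\phi_{r,j}&=\tau_r+c_r(v_{j+r}-v_j)+\tau_rc_r(v_{j+r}-v_j)^2+O(|v|^3)&&\text{near }a^*,\\
\phi_{r,j}&=w_{j+r}-w_j+O(|w|^3)&&\text{near }b^*.
\end{align*}

\paragraph{Assumption~\ref{as:rank}.}
A vector $(v,w,\lambda)$ in the kernel of $J(a^*,b^*)$ satisfies
\[
c_r(v_{j+r}-v_j)+(w_{j+r}-w_j)+\lambda\tau_r=0\qquad\text{for all }r,j .
\]
Summing over $j$ gives $\lambda=0$. Then $c_rv+w$ is invariant under the shift by $r$, so it is constant. Its entries sum to zero, so $c_rv+w=0$ for $r=1,2$. As $c_1\ne c_2$, we get $v=w=0$.

\paragraph{Assumption~\ref{as:hess}.}
The function
\[
\frac1{\tau_1}\sum_j\phi_{1,j}-\frac1{\tau_2}\sum_j\phi_{2,j}
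\]
vanishes at $a^*$ and $b^*$, and its linear terms at both points telescope to zero. So we may take it as $\ell\circ\phi$. Its quadratic part at $a^*$ is
\[
c_1Q_1(v)-c_2Q_2(v),\qquad\text{where } Q_r(v)=\sum_j(v_{j+r}-v_j)^2 .
\]
For real $v$, the identity $v_{j+1}-v_j=(v_{j+1}-v_{j+3})+(v_{j+3}-v_{j+5})$ gives $Q_1\le4Q_2$. Since $4c_1<c_2$, the quadratic part is negative definite on real vectors with sum zero. Its matrix is therefore nonsingular, and Theorem~\ref{thm:criterion} applies.

\subsection{Mixtures of MNL models: Four items}

Index the items by $\Z/4$, so that the slates are $\{j-1,j,j+1\}$. Let $e_k=(\ii^{\,jk})_{j\in\Z/4}$, and multiply and divide vectors entry by entry. Then $e_ke_l=e_{k+l}$, and the entries of $e_k$ sum to zero unless $k\equiv0\pmod 4$. The test pair is $a^*=e_1$, $b^*=e_0$.

Write $x=z_0e_0+z_1e_1+z_2e_2+z_3e_3$. The slate totals $T_j=x_{j-1}+x_j+x_{j+1}$ form the vector
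\[
T=3z_0e_0+z_1e_1-z_2e_2+z_3e_3,
\]
which has no zero entry at $a^*$ or $b^*$. Put
\[
g=\frac{z_1e_1-z_3e_3}{T},\qquad h=\frac{z_2e_2+z_3e_3}{T}.
\]
Then $(x_{j+1}-x_{j-1})/T_j=2\ii g_j$ and $3x_j/T_j=1+2g_j+4h_j$. So, after an affine change, $\phi=(g,h)\in\C^4\times\C^4$.

Near $b^*$ set $z_0=1$. Near $a^*$ set $z_1=1$ and cancel a factor $e_1$, which gives
\begin{equation}\label{eq:gh}
g=\frac{e_0-z_3e_2}{e_0+L},\qquad h=\frac{z_2e_1+z_3e_2}{e_0+L},\qquad L=3z_0e_3-z_2e_1+z_3e_2 .
\end{equation}

\paragraph{Assumption~\ref{as:rank}.}
The columns of $J(a^*,b^*)$ are $\phi(a^*)-\phi(b^*)=(e_0,0)$ and the six partial derivatives
\[
\begin{array}{lccc}
\text{at }a^*,\text{ in }z_2,z_3,z_0:&(e_1,e_1),&(-2e_2,e_2),&(-3e_3,0),\\[3pt]
\text{at }b^*,\text{ in }z_1,z_2,z_3:&\tfrac13(e_1,0),&\tfrac13(0,e_2),&\tfrac13(-e_3,e_3).
\end{array}
\]
For $k=1,2,3$, the two vectors involving $e_k$ span $\C e_k\times\C e_k$. So the seven columns are independent, and they span the hyperplane $\sum_jh_j=0$.

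\paragraph{Assumption~\ref{as:hess}.}
By \eqref{eq:gh}, the quadratic part of $\sum_jh_j$ at $a^*$ is
\[
-\sum_j\bigl((z_2e_1+z_3e_2)L\bigr)_j=-4\,(3z_0z_2+z_3^2).
\]
This form in $(z_0,z_2,z_3)$ is nondegenerate, so Theorem~\ref{thm:criterion} applies.

\subsection{Mixtures of BTL and MNL models: More items}

Let $n_0=5$ for BTL and $n_0=4$ for MNL, and let $n>n_0$. Let $I$ range over the sets of $n_0$ items that contain item $1$. On a nonempty Zariski open set of parameters we have $t\ne1/2$ and $a_1b_1\ne0$, and the mixture on each $I$ is identifiable at the restriction $(a_I,b_I,t)$.

At such a parameter, let $(x,y,p)$ solve \eqref{eq:system}. Its restriction to each $I$ is $(a_I,b_I,t)$ or $(b_I,a_I,1-t)$, up to scaling the scores. The value of $p$ decides which, so the same alternative holds for every $I$. After exchanging the components we may assume it is the first. Then $x_j/x_1=a_j/a_1$ and $y_j/y_1=b_j/b_1$ for all $j$, so $(x,y,p)=(a,b,t)$.

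For the multiplicity, use the coordinates $x_1=y_1=1$. A vector in the kernel of $DF$ restricts to a vector in the kernel of the Jacobian for each $I$. All these restrictions vanish, so the vector is zero.

\subsection{Mixtures of Plackett--Luce models}

We use a standard property of the PL model: the sum of \eqref{eq:pl} over the orderings in which $j$ precedes the rest of $S$ equals \eqref{eq:choice}. To see this for positive $x$, take independent exponential variables with rates $x_1,\dots,x_n$. By memorylessness, their increasing order has law \eqref{eq:pl}. Also, $j$ has the smallest value in $S$ with probability \eqref{eq:choice}. The identity is between rational functions, so it extends to complex $x$.

Every MNL denominator is a PL denominator. Hence $\Theta_{\mathrm{PL}}$ is a nonempty Zariski open subset of $\Theta_{\mathrm{MNL}}$, and on it $F_{\mathrm{MNL}}=A\,F_{\mathrm{PL}}$ for a constant matrix $A$. Every solution of the PL system therefore solves the MNL system, and $DF_{\mathrm{PL}}$ is injective wherever $DF_{\mathrm{MNL}}$ is. The two trivial solutions solve both systems. So the PL mixture is generically identifiable for $n\ge4$. This completes the proof of Theorem~\ref{thm:main}. \qed

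\section{Conclusion and discussion}

The theorem of \cite{ZZLL} follows from two Taylor expansions at roots of unity. The test points are not admissible scores, but they are needed only to show that one rational function is not identically zero.

Theorem~\ref{thm:main} treats the mixing probability as unknown. A nonzero polynomial vanishes identically on only finitely many slices $t=\text{constant}$, so the theorem also covers all but finitely many known mixing probabilities. For BTL, Appendix~\ref{app:known} covers every value in $(0,1)$. We do not reprove the supplementary propositions of \cite{ZZLL} on particular known values for MNL and PL. Mixtures of more than two components are also outside the scope of this paper.

\appendix
\bigskip
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Supplementary material for Section~\ref{sec:framework}}

Theorems~3.2 and~3.3 of \cite{ZZLL} concern a polynomial system in variables $x$ with parameters $t$. They assume that the system has exactly $\ell$ solutions, counted with multiplicity, at one parameter where no coefficient of a Gr\"obner basis vanishes. They also assume that it generically has at least $\ell$ solutions. They conclude that it has exactly $\ell$ solutions at almost every complex parameter and at almost every real parameter.

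Both theorems follow from the next proposition, even without the second assumption, because the zero set of $h$ has measure zero over $\C$ and over $\R$. The proof is the standard Gr\"obner basis argument for generic freeness; see \cite[Chapter~10]{Kemper}.

\begin{proposition}
Let $g_1,\dots,g_s$ be a Gr\"obner basis of an ideal $I\subseteq\C[t,x]$ for a block order with $x\succ t$. Regard the $g_i$ as polynomials in $x$, and let $h(t)$ be the product of their leading coefficients. Then the number of solutions with multiplicity, $\dim_\C\C[x]/I|_{t=c}$, is the same for all $c$ with $h(c)\ne0$.
\end{proposition}

\begin{proof}
Let $R=\C[t][1/h]$, and let $B$ be the set of monomials in $x$ that are not divisible by the leading $x$-monomial of any $g_i$. The leading coefficients are units in $R$, so division shows that $B$ spans $R[x]/IR[x]$ over $R$.

A nontrivial linear relation would, after clearing denominators, give a nonzero element of $I$ whose $x$-monomials all lie in $B$. Its leading monomial would be divisible by that of some $g_i$. For a block order this contradicts the definition of $B$. So $B$ is an $R$-basis. Tensoring with the evaluation map $R\to\C$ at $c$ shows that $B$ is a basis of $\C[x]/I|_{t=c}$.
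\end{proof}

\section{Supplementary material for Section~\ref{sec:models}}\label{app:known}

Proposition~4.2 of \cite{ZZLL} is the case $p=0.7$ of the following statement.

\begin{proposition}
Consider BTL with $n\ge5$. Fix $p\in(0,1)$ and put $q=1-p$. For almost all positive $(a,b)$, the only complex solutions of $p\phi(x)+q\phi(y)=p\phi(a)+q\phi(b)$ are $(a,b)$ and, when $p=1/2$, also $(b,a)$. They have multiplicity one.
\end{proposition}

\begin{proof}
Write $x_j=e^{2\ii u_j}$ and $y_j=e^{2\ii w_j}$. By \eqref{eq:tan}, the data are $p\tan(u_k-u_j)+q\tan(w_k-w_j)$.

On four items, the $6\times6$ Jacobian is nonsingular at $u_j=j/10$, $w=0$. Indeed, with $\gamma_r=\sec^2(r/10)$, a kernel vector satisfies
\[
p\gamma_{k-j}(\dot u_k-\dot u_j)+q(\dot w_k-\dot w_j)=0\qquad\text{for }j<k.
\]
The pairs $12,23,34$ show that $p\gamma_1\dot u+q\dot w$ is constant. The pairs $13,24,14$ then show that $\dot u$ is constant, and hence so is $\dot w$. Constant vectors only rescale the scores.

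For $n\ge5$, let $W$ be the set of pairs with nonzero scores at which every four-item Jacobian is nonsingular. It is nonempty and Zariski open, and the full Jacobian is injective on it. By Lemma~\ref{lem:move}, for generic $(a,b)$ every solution lies in $W$, so has multiplicity one, and is the image of $(a,b)$ under a local biholomorphism $\sigma$ that preserves the data. Put $z_j=(u_j,w_j)$, and mark images under $\sigma$ by primes.

Given distinct items $j,k,m$, some four-item set contains $j$ and $k$ but not $m$. The data on that set determine $z'_j-z'_k$ locally, so this difference does not depend on $z_m$. Thus $z'_j-z'_k=G_{jk}(z_j-z_k)$ for holomorphic maps $G_{jk}$. Differentiating
\[
G_{j1}(z_j-z_1)-G_{k1}(z_k-z_1)=G_{jk}(z_j-z_k)
\]
in $z_1$, for distinct $j,k\ne1$, gives $DG_{j1}(z_j-z_1)=DG_{k1}(z_k-z_1)$. The two arguments vary independently. So all the $G_{j1}$ are affine with a common linear part $M$, which is invertible because $\sigma$ is.

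Fix $j\ne1$ and write $G_{j1}(u,w)=(u',w')$. Then
\[
p\tan u'+q\tan w'=p\tan u+q\tan w
\]
as meromorphic functions on $\C^2$. Comparing the lines of poles shows that $M$ is diagonal or antidiagonal.

If $M$ is diagonal, then $p\tan u'=p\tan u+C$ for a constant $C$. The tangent omits exactly the values $\pm\ii$, so $\{\pm\ii p\}=\{C\pm\ii p\}$ and $C=0$. Hence $\tan u'=\tan u$ and $\tan w'=\tan w$. This holds for every $j$, so the solution is $(a,b)$.

If $M$ is antidiagonal, then $p\tan u'=q\tan w+C$, so $\{\pm\ii p\}=\{C\pm\ii q\}$. Hence $C=0$ and $p=q$, and in the same way the solution is $(b,a)$.
\end{proof}

\end{document}
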